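# Can a Winning Ticket Be Slower? Sharp Limits on the Convexity and Convergence of Pruned Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Wang, Liu, Chen and Xiong [1] explain the lottery ticket hypothesis through a one-hidden-layer ReLU network with $K$ neurons. They certify a region of radius of order $K^{-2}$ around the oracle in which momentum converges at rate $1-\Theta(K^{-1/2})$, and both bounds improve as weights are pruned. We determine how far these results can be improved for well-conditioned oracles. The convex radius of the population risk is $\Theta(K^{-1/2})$, and we compute its leading constant as a function of the mask. With a constant step size and momentum, no mask improves the order of the rate. Once the step size may vary, the comparison between pruned and dense networks can reverse. A fixed cycle of five step sizes trains the dense network to accuracy $\varepsilon$ in $O(\log(1/\varepsilon))$ iterations, independently of $K$. In contrast, we construct an oracle whose exact ticket removes at least 99% of the weights and needs $\Omega(\sqrt K\log(1/\varepsilon))$ iterations under every schedule of step sizes and momenta. The slowdown comes from the spread in the number of neurons attached to different inputs.

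## 1 Introduction

The lottery ticket hypothesis [2] asserts that a dense network contains a sparse sub-network that reaches the same accuracy in no more iterations. Zhang et al. [1] study it in the oracle-learner setup. Besides reducing the sample complexity, pruning has two benefits in their analysis: a larger convex region and faster convergence.

Both benefits are obtained by comparing sufficient conditions. This leaves open how large the true gains are, and whether they survive when each network is trained with the step sizes that suit it. This paper settles both questions near the oracle.

**Contributions**:

1. **Exact size of the convex region**: The radius is $(2\pi\lambda(M)+o(1))/\sqrt K$ for an explicit eigenvalue $\lambda(M)$ of the mask $M$. For orthonormal oracles, the largest asymptotic gain from pruning is exactly $2\pi/(\pi-2)\approx5.5$.

2. **A lower bound for every mask**: With constant parameters, the momentum method of [1] has local rate at least $1-4/\sqrt K$.

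3. **Width-independent training of the dense network**: Gradient descent with five cyclic step sizes converges at a constant rate from a ball of constant radius.

4. **Tickets that are provably slower**: If the fan-outs of the inputs fill a range $[1,\tau]$, the best schedule needs $\Theta(\sqrt\tau)$ iterations to halve the error. For one exact ticket, the full bound $\sqrt K\log(1/\varepsilon)$ of [1] is necessary.

**Notations.** $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\|\cdot\|_2$ is the operator norm. For a symmetric operator $B$ on matrices, $B[V]=\langle V,BV\rangle$. The all-ones vector is $\mathbf 1$, and $\odot$ is the entrywise product. The positive constants $c,C$, and those in $O(\cdot)$, depend only on the parameter $\kappa$ of Section 2. They may change from line to line.

### 1.1 Related Work

**Local recovery.** The guarantees in [1, 3, 4] have radii and rates that deteriorate at least polynomially in $K$. For oracles close to the identity matrix, Li and Yuan [5] prove convergence of small-step SGD from a constant distance in operator norm. Their potential function is, up to sign, the total-norm error $m(W)$ used below. We are not aware of an earlier width-independent rate for gradient descent in this model.

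**Hessian structure.** Safran and Shamir [6] give the Hessian of the population risk. For orthonormal oracles, the lower bound $\frac14-\frac1{2\pi}$ at the optimum appears in [7]. Arjevani and Field [8] compute the spectrum there, including outliers of order $K$. The Hermite expansion of the risk is used in [9], and distant local minima are described in [10]. We control the Hessian on a ball of constant radius, for every well-conditioned oracle and every mask.

**Step-size schedules.** Alternating short and long steps to exploit a spectral gap is an idea from [11, 12, 13]. Lower bounds through residual polynomials are classical [14], and our passage from an interval to a finite set follows the argument used in [15]. Recent work studies the initialization radius and the limits of the heavy-ball method on general smooth functions [16, 17]. Here the objective must be the risk of an actual ReLU network.

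**Sparse training.** Fridovich-Keil and Pilanci [18] prove recovery of sparse networks by iterative hard thresholding. Kuznedelev et al. [19] find empirically that dense training recipes leave sparse networks undertrained.

## 2 Problem Formulation

We use the model of [1] without label noise. The oracle has weights $W^*=[w_1^*,\dots,w_K^*]\in\mathbb R^{d\times K}$. The inputs $x_1,\dots,x_N$ are independent $\mathcal N(0,I_d)$ vectors, and
$$y_n=\frac1K\sum_j\phi(\langle w_j^*,x_n\rangle),\qquad \phi(z)=\max\{z,0\}.$$
The empirical risk is
$$\hat f(W)=\frac1{2N}\sum_n\Big(\frac1K\sum_j\phi(\langle w_j,x_n\rangle)-y_n\Big)^2 .$$
Gradients use $\phi'(0)=0$. We write $\hat L=K^2\hat f$, $L=\mathbb E\hat L$ and $\Delta=W-W^*$.

A mask $M\in\{0,1\}^{d\times K}$ confines the learner to $\mathcal E_M=\{W:M\odot W=W\}$. It is ***accurate*** if $W^*\in\mathcal E_M$, after relabeling the neurons. The ***exact ticket*** $M^*$ is the support of $W^*$. Neuron $j$ keeps $r_j=\sum_iM_{ij}$ weights. Input $i$ has ***fan-out*** $\tau_i=\sum_jM_{ij}$, and $\tau=\max_i\tau_i$.

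Except in Theorem 2, we assume:

**(A)** All $K$ singular values of $W^*$ lie in $[1/\kappa,\kappa]$, and $K\ge K_0(\kappa)$.

Let $U=U(W)$ have columns $u_j=w_j/\|w_j\|$, and let $U^*=U(W^*)$. Define
$$m(W)=\sum_j(\|w_j\|-\|w_j^*\|),\qquad P_W[V]=\sum_j\frac{\|v_j\|^2-\langle u_j,v_j\rangle^2}{\|w_j\|},$$
$$H[V]=\mathbb E\Big(\sum_j1\{\langle w_j^*,x\rangle>0\}\langle v_j,x\rangle\Big)^2 .$$
Let $\hat H$ be the sample version of $H$, and let $H_M,\hat H_M$ be the compressions to $\mathcal E_M$. Almost surely no sample lies on a kink of the oracle. Hence $\hat L=\frac12\hat H[\Delta]$ in a neighborhood of $W^*$.

A ***schedule*** is an array of real numbers $\eta_{t,i}$, which may depend on the oracle, the mask and the data. It generates
$$W^{(t+1)}=W^{(t)}-\sum_{i\le t}\eta_{t,i}\,M\odot\nabla\hat f(W^{(i)}).\tag{1}$$
This includes all time-varying step sizes and momenta. For $W^{(0)}\in\mathcal E_M$ close enough to $W^*$, we have $\Delta^{(T)}=p(\hat H_M)\Delta^{(0)}$ for a polynomial with $\deg p\le T$ and $p(0)=1$. Put
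$$e_T(M)=\min_{\deg p\le T,\ p(0)=1}\|p(\hat H_M)\|_2 .$$
If a schedule guarantees $\|\Delta^{(T)}\|\le\varepsilon\|\Delta^{(0)}\|$ on any ball around $W^*$, then $\varepsilon\ge e_T(M)$. The convergence theorem of [1] is a guarantee of this form.

We ask: 1. **how large** is the convex region? 2. **how fast** can a given mask be trained? 3. **which property of the mask** decides the speed?

## 3 Algorithm and Theoretical Results

Section 3.1 treats convexity and Section 3.2 treats convergence. Section 3.3 outlines the proofs, which are given in full in the Appendix. Section 3.4 lists the limitations.

### 3.1 Local Geometric Structure

Let $\rho(M)$ be the supremum of the radii $\rho$ for which $L$ is convex on $\{W\in\mathcal E_M:\|\Delta\|<\rho\}$. Theorem 1 has two consequences.

1. **One scalar decides convexity**: Near the oracle, convexity is lost when the sum of the neuron norms falls short by a specific constant.

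2. **Pruning changes only that constant**: The radius $K^{-2}$ can be raised to order $K^{-1/2}$ and no further.

**Theorem 1 (Convex region).** *Assume (A), and let $M$ be accurate with $r_j\ge2$ for some $j$. Set*
$$\lambda(M)=\min\{H[V]/P_{W^*}[V]:\ V\in\mathcal E_M,\ P_{W^*}[V]>0\}.$$
*Then $c\le\lambda(M)\le\kappa/2$. For $W\in\mathcal E_M$ with $\|\Delta\|\le c$, the Hessian of $L$ on $\mathcal E_M$ is positive definite if $m(W)>-2\pi\lambda(M)+C\|\Delta\|$. It has a negative eigenvalue if $m(W)<-2\pi\lambda(M)-C\|\Delta\|$. Consequently,*
$$\frac{2\pi\lambda(M)}{\sqrt K+C}\le\rho(M)\le\frac{2\pi\lambda(M)}{\sqrt K-C}.\tag{2}$$
*If $W^*$ has orthonormal columns, then $\frac\pi2-1\le2\pi\lambda(M)\le\pi$. The dense mask attains the lower value. Every accurate mask with disjoint neuron supports attains the upper value.*

**Remark 1.1 (Empirical risk)**: Nonconvexity is witnessed by three points. By the law of large numbers, $\hat f$ is therefore nonconvex on any fixed ball of radius above $\rho(M)$ for all large $N$. A bound on $\nabla^2\hat f$ at points of differentiability does not detect this, because it omits the kinks.

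### 3.2 Convergence Analysis

The results of this section can be read as three statements.

1. **With constant parameters, pruning gains at most a constant** (Theorem 2).

2. **With varying steps, the dense network has no dependence on $K$** (Theorem 3).

3. **Pruning can bring the factor $\sqrt K$ back, whatever the schedule** (Theorems 4 and 5).

The update used in [1] is
$$W^{(t+1)}=W^{(t)}-\eta\,M\odot\nabla\hat f(W^{(t)})+\beta(W^{(t)}-W^{(t-1)}).$$
It is linear near $W^*$. Its *local rate* $\nu$ is the spectral radius of that linear iteration.

**Theorem 2 (Constant parameters).** *Let $W^*$ have nonzero columns and let $M$ be accurate. With probability at least $1-2e^{-c_0N}$, for an absolute constant $c_0>0$, every pair $(\eta,\beta)$ has $\nu\ge1-4/\sqrt K$. If $\beta=0$, then $\nu\ge1-8/K$.*

> **Algorithm 1 (Five-step gradient descent on the dense network)**
>
> **Input:** the data, an initial point $W^{(0)}$, and a constant $\gamma$.
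>
> **Repeat:** for $\eta=2\pi K,\ 4K,\ 2\pi K,\ 4K,\ \gamma K^2$ in this order, set $W\leftarrow W-\eta\nabla\hat f(W)$.

**Theorem 3 (Dense network).** *Assume (A) and $N\ge CK^2d\log^2K$. There is $\gamma=\gamma(\kappa)>0$ such that, with probability at least $1-2e^{-d}$, every run of Algorithm 1 with $\|\Delta^{(0)}\|\le c$ satisfies*
$$\|\Delta^{(t)}\|\le(1-c)^{\lfloor t/5\rfloor}\|\Delta^{(0)}\|\qquad\text{for all }t.$$

**Remark 3.1 (Optimal radius)**: Two equal columns remain equal under gradient descent, and such an initial point exists within distance $2\kappa$ of $W^*$. The radius is therefore optimal up to a constant. It exceeds the convex radius by a factor of order $\sqrt K$.

**Theorem 4 (Fan-out and speed).** *Assume (A) and $N\ge CK^2d\log^2K$. With probability at least $1-2e^{-d}$, every accurate mask satisfies the following.*

*(a) $e_T(M)\le2(1-c/\sqrt\tau)^{T-1}$ for all $T\ge1$.*

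*(b) Let $1\le D\le\tau$. Suppose that every closed interval of length $D$ in $[0,\tau]$ contains the nonzero fan-outs of at least two inputs. Then $e_T(M)\ge1/2$ for all $T\le c\sqrt{\tau/D}$.*

**Remark 4.1 (No special oracle is needed)**: The hypothesis of (b) concerns only the mask. If each of $1,\dots,\tau$ occurs twice as a fan-out, halving the error takes $\Theta(\sqrt\tau)$ steps for every oracle satisfying (A) that the mask supports.

**Theorem 5 (A slow winning ticket).** *For every sufficiently large $K$, there is an oracle satisfying (A) with $\kappa=3$ and $d\le K^3$ whose exact ticket $M^*$ removes at least 99% of the weights and has the following property. If $N\ge CK^4d\log^2K$, then with probability at least $1-2e^{-d}$,*
$$e_T(M^*)\ge\frac12\Big(1-\frac{204}{\sqrt K}\Big)^T\qquad\text{for }1\le T\le K/64.$$

**Remark 5.1 (The separation)**: Let $e^{-\sqrt K}\le\varepsilon\le1/4$. Every schedule needs $\Omega(\sqrt K\log(1/\varepsilon))$ iterations on this ticket. On the same data and from the same initial points, Algorithm 1 needs $O(\log(1/\varepsilon))$. The average of the $r_j$ is $\Theta(K^3)$, so the sample size required in [1] is at least of order $K^9$. That is enough for both statements.

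**Remark 5.2 (Sample splitting)**: In [1], each iteration uses a fresh batch. The proof of Theorem 3 applies whenever each batch satisfies the conclusion of Lemma 3 below. For a deterministic schedule and independent batches of any size, the linearized iterate has mean $p(H_M)\Delta^{(0)}$. Our spectral estimates also hold for $H_M$. By Fatou's lemma and Jensen's inequality, the lower bounds of Theorems 4 and 5 then hold for the expected error.

### 3.3 The Sketch of Proofs and Technical Novelty

Separating the constant and linear Hermite components of the residual gives
$$L(W)=\frac{m(W)^2}{4\pi}+\frac{\|\Delta\mathbf 1\|^2}{8}+R(W).\tag{3}$$
The main estimate is that $R$ has a bounded and Lipschitz Hessian, uniformly in $K$ and $d$. All dependence on the width then sits in two explicit terms.

The first term produces the negative curvature in Theorem 1. It also contributes a curvature of $K/2\pi$ along $U^*$, which no accurate mask removes.

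In the dense network, the second term has the single nonzero curvature $K/4$. Two step sizes therefore cancel both stiff terms, and a long step becomes safe. A mask splits the value $K/4$ into the values $\tau_i/4$. Pruning cannot increase the condition number, but it can fill the spectral gap. In Theorem 5, slowly varying correlations between neighboring neurons also fill the spaces between consecutive fan-outs.

### 3.4 Limitations

The results concern one hidden layer, Gaussian inputs, noiseless labels and initial points near the oracle. The constants are not optimized, and we report no experiments. The lower bounds apply to relative-error guarantees and are witnessed by initial points very close to $W^*$. They cover the methods (1), but not preconditioned methods, which can rescale each input according to its fan-out. They also leave intact the advantage of a ticket when there are too few samples to train the dense network.

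## 4 Conclusions

For well-conditioned oracles and sufficient data, pruning improves the convex radius and the constant-parameter iteration count by at most constant factors. The factor $\sqrt K$ in [1] cannot be removed for general masks by any schedule, although five step sizes remove it for the dense network. An exact winning ticket can therefore need an unbounded factor more iterations than the network from which it was pruned.

## Appendix

### A. Three lemmas

If $w,v$ form the angle $\theta$, then [6]
$$\mathbb E\,\phi(\langle w,x\rangle)\phi(\langle v,x\rangle)=\frac{\|w\|\|v\|}{2\pi}\big(\sin\theta+(\pi-\theta)\cos\theta\big).$$
The projection of $\phi(\langle w,x\rangle)$ onto affine functions is $\|w\|/\sqrt{2\pi}+\langle w,x\rangle/2$. Let $\psi_w$ be the remainder. Then (3) holds with $R=\frac12\mathbb E\big(\sum_j\psi_{w_j}-\sum_j\psi_{w_j^*}\big)^2$, and
$$k(w,v):=\mathbb E\,\psi_w\psi_v=\|w\|\|v\|\,h(\cos\theta),\qquad h(z)=\frac{\sqrt{1-z^2}+z\arcsin z-1}{2\pi}.$$
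Here $h'(z)=\arcsin(z)/2\pi$, so $|h(z)|\le Cz^2$ and $|h'(z)|\le C|z|$.

**Lemma 1.** *Under (A), on $\|\Delta\|\le c$ the function $R$ is $C^2$, with $\|\nabla^2R(W)\|_2\le C$ and $\|\nabla^2R(W)-\nabla^2R(W^*)\|_2\le C\|\Delta\|$.*

*Proof.* Let $z_1,\dots,z_{2K}$ be the columns of $[W,W^*]$. Set $\sigma_p=1$ for $p\le K$ and $\sigma_p=-1$ otherwise. Then $R=\frac12\sum_{p,q}\sigma_p\sigma_qk(z_p,z_q)$. Call $(p,q)$ *matched* if $p\equiv q\pmod K$.

*Matched pairs.* Up to a constant, these contribute $\sum_j\big[\frac12h(1)\|w_j\|^2-k(w_j,w_j^*)\big]$, whose Hessian is block diagonal. With $u=w/\|w\|$ and $n=(I-uu^T)v/\|v\|$, differentiation gives
$$\nabla_w^2k(w,v)=\frac{\|v\|}{2\pi\|w\|}\Big((\|n\|-1)(I-uu^T)+\frac{nn^T}{\|n\|}\Big).$$
The formula extends continuously to $n=0$, as in [6]. The map $n\mapsto nn^T/\|n\|$ is Lipschitz with an absolute constant. All column norms lie in $[c,C]$, so each block is bounded and Lipschitz.

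*Unmatched pairs.* Let $Y$ have columns $z_p/\|z_p\|$, and let $G=Y^TY$. By (A), $\|Y\|_2\le C$, so every row of $G$ has norm at most $C$. The singular values of $U^*$ are at least $\kappa^{-2}$. Hence, on a small enough ball, $|G_{pq}|\le1-c$ for unmatched pairs, and $h''$ and $h'''$ are bounded at these entries.

Put $\alpha_{pq}=\sigma_p\sigma_q\|z_p\|\|z_q\|$. Differentiate along $W+tV$ with $\|V\|=1$. Let $s_p$ be the speed of $z_p$, so that $\sum_ps_p^2=1$. For $i=1,2,3$,
$$|\alpha_{pq}^{(i)}|\le C(s_p+s_q)^i,\qquad\|Y^{(i)}e_p\|\le Cs_p^i.$$
Thus $\|Y^{(i)}\|\le C$ and $\|G^{(i)}\|\le C$. For $i=2,3$, the nuclear norm of $G^{(i)}$ is also at most $C$. Indeed, $Y^TY^{(i)}$ has nuclear norm at most $C\sum_ps_p^i$, and the mixed terms are products of two matrices of bounded Frobenius norm.

For $\ell=2,3$, the $\ell$-th derivative of $\sum\alpha_{pq}h(G_{pq})$ over unmatched pairs has four kinds of terms.

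- The terms $\alpha^{(\ell)}h(G)$ sum to at most $C\sum(s_p^2+s_q^2)G_{pq}^2\le C$.
- The terms $\alpha^{(\ell-i)}h'(G)G^{(i)}$ with $0<i<\ell$ sum to at most $C\sum(s_p+s_q)|G_{pq}||G^{(i)}_{pq}|\le C$, by Cauchy–Schwarz.
- The terms with at least two differentiated factors of $G$ sum to at most $C$, again by Cauchy–Schwarz.
- The terms $\alpha h'(G)G^{(\ell)}$ are bounded by the duality of the operator and nuclear norms, once the matrix $(\alpha_{pq}h'(G_{pq}))$, with matched entries deleted, has bounded operator norm.

For the last point, use Schur's inequality $\|A\odot B\|_2\le\max_pA_{pp}\,\|B\|_2$ for $A\succeq0$. It shows that every entrywise power of $G$ has operator norm at most $\|G\|_2$. The Taylor coefficients of $\arcsin$ are nonnegative and sum to $\pi/2$, so the entrywise image $h'(G)$ has bounded operator norm. The factor $\alpha$ is a bounded diagonal scaling on both sides. Deleting the matched entries removes two bounded entries per row and column.

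By polarization, the second and third derivatives of the unmatched part are bounded multilinear forms. ∎

Dominated convergence gives $L(W^*+tV)/t^2\to H[V]/2$, so $H=\nabla^2L(W^*)$. Differentiating (3),
$$\nabla L=\frac m{2\pi}U+\frac14\Delta\mathbf 1\mathbf 1^T+\nabla R,\tag{4}$$
$$\nabla^2L(W)[V]=\frac{\langle U,V\rangle^2+m\,P_W[V]}{2\pi}+\frac{\|V\mathbf 1\|^2}4+\nabla^2R(W)[V].\tag{5}$$
Since $W^*$ minimizes $R$, we have $\|\nabla R\|\le C\|\Delta\|$ and
$$H[V]\ge\frac{\langle U^*,V\rangle^2}{2\pi}+\frac{\|V\mathbf 1\|^2}4.\tag{6}$$

**Lemma 2.** *Under (A), $H[V]\ge c\|V\|^2$ for all $V$.*

*Proof.* Let $Z=U^*(U^{*T}U^*)^{-1}$ and $a=1/(2\kappa^2)$, so that $\|aZ\|_2\le1/2$. Write $x=x'+aZg$. Here $g\sim\mathcal N(0,I_K)$, and $x'$ is an independent centered Gaussian with covariance between $\frac34I$ and $I$. Then $\langle u_j^*,x\rangle=\langle u_j^*,x'\rangle+ag_j$.

Condition on $x'$. Let $\mathcal H_j$ consist of the square-integrable functions of $g_j$ that are orthogonal to $1$ and $g_j$. These spaces are mutually orthogonal. Consider $F=\sum_k1\{\langle u_k^*,x\rangle>0\}\langle v_k,x\rangle$. Each term with $k\ne j$ is affine in $g_j$, and hence orthogonal to $\mathcal H_j$. The $j$-th term, averaged over the other coordinates of $g$, equals
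$$1\{g_j>-\theta_j\}\big(\langle v_j,x'\rangle+b_jg_j\big),\qquad\theta_j=\langle u_j^*,x'\rangle/a,$$
for a number $b_j$.

The functions $1,\ g,\ 1\{g>-\theta\},\ g1\{g>-\theta\}$ are linearly independent. By compactness, their Gram matrix is uniformly positive definite for $|\theta|\le1$. So the projection of $F$ onto $\mathcal H_j$ has squared norm at least $c\langle v_j,x'\rangle^2$ when $|\theta_j|\le1$. Bessel's inequality gives
$$H[V]\ge c\sum_j\mathbb E\big[1\{|\langle u_j^*,x'\rangle|\le a\}\langle v_j,x'\rangle^2\big].$$
Decompose $\langle v_j,x'\rangle$ into a multiple of $\langle u_j^*,x'\rangle$ and an independent Gaussian. This shows that the $j$-th expectation is at least $c\|v_j\|^2$. ∎

**Lemma 3.** *Let $N\ge8d$ and $\delta_N=C_0K\sqrt{d/N}\log(N/d)$, with $C_0$ a large absolute constant. With probability at least $1-2e^{-d}$, we have $\|\hat H-H\|_2\le\delta_N$, and $\|\nabla\hat L(W)-\nabla L(W)\|\le\delta_N\|\Delta\|$ for all $W$ with nonzero columns.*

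*Proof.* Write $\mathbb E_N$ for the sample mean, and let
$$\omega=\sup_{w,v}\big\|(\mathbb E_N-\mathbb E)\big[1\{\langle w,x\rangle>0,\ \langle v,x\rangle>0\}xx^T\big]\big\|_2 .$$
We have
$$\phi(\langle w_k,x\rangle)-\phi(\langle w_k^*,x\rangle)=\int_0^11\{\langle w_k^*+t\Delta_k,x\rangle>0\}\langle\Delta_k,x\rangle\,dt.$$
Thus $\nabla\hat L-\nabla L$ is a $K\times K$ block operator applied to $\Delta$, with blocks of norm at most $\omega$. The blocks of $\hat H-H$ obey the same bound. It suffices to show $K\omega\le\delta_N$.

We use two standard facts [20]. First, on a class of sets of VC dimension $O(d)$, empirical and true probabilities differ uniformly by $O(\sqrt{d/N})$, with probability $1-e^{-d}$. Second, a standard Gaussian $k\times d$ matrix has operator norm at most $\sqrt k+\sqrt d+y$, with probability $1-e^{-y^2/2}$.

Apply the first fact to the sets $\{\langle w,x\rangle>0,\ \langle v,x\rangle>0,\ \langle u,x\rangle^2>y\}$ with $\|u\|=1$. Write $\langle u,x\rangle^2=\int_0^\infty1\{\langle u,x\rangle^2>y\}\,dy$ and split the integral at $y_0=\log(N/d)$. The range $y\le y_0$ contributes $O(y_0\sqrt{d/N})$ to $\omega$. The population tail is $O(\sqrt{d/N})$.

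For every $u$, the first fact also shows that at most $k=\min\{N,\lceil C\sqrt{dN}\rceil\}$ samples have $\langle u,x_n\rangle^2>y_0$. Apply the second fact with a union bound over the $k$-subsets of the sample. With probability $1-e^{-d}$, these samples contribute at most $C(d+k\log(eN/k))/N=O(y_0\sqrt{d/N})$. ∎

In Theorems 3 and 4, the sample size makes $\delta_N$ smaller than any prescribed constant. In Theorem 5, it gives $\delta_N\le1/(2K)$.

### B. Proof of Theorem 1

Write $\lambda=\lambda(M)$. Lemma 2 and $P_{W^*}[V]\le\kappa\|V\|^2$ give $\lambda\ge c$. If $r_j\ge2$, take $V\in\mathcal E_M$ with a single nonzero column $v_j\perp w_j^*$. Then $H[V]=\|v_j\|^2/2$, so $\lambda\le\|w_j^*\|/2\le\kappa/2$.

We have $\|U-U^*\|\le C\|\Delta\|$. By (6) and Lemma 2, both $|\langle U^*,V\rangle|$ and $\|V\|$ are at most $C\sqrt{H[V]}$. Hence (5) and Lemma 1 give
$$\Big|\nabla^2L(W)[V]-H[V]-\frac m{2\pi}P_W[V]\Big|\le C\|\Delta\|H[V].$$
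Also $|P_W[V]-P_{W^*}[V]|\le C\|\Delta\|H[V]$.

If $m\ge0$, the Hessian is positive definite because $P_W\succeq0$. If $m<0$, then for all $V\in\mathcal E_M$,
$$\nabla^2L(W)[V]\ge\Big(1-C\|\Delta\|-\frac{|m|}{2\pi}\big(\lambda^{-1}+C\|\Delta\|\big)\Big)H[V].$$
For a $V$ attaining $\lambda$, the reverse inequality holds with $C$ replaced by $-C$. This proves both sign claims.

Next, $|m|\le\sqrt K\|\Delta\|$, and $m=-\sqrt K\|\Delta\|$ when $\Delta$ is a small negative multiple of $U^*\in\mathcal E_M$. This proves (2).

For an orthonormal oracle, put $A=W^{*T}V$. Direct integration gives
$$H[V]=\frac{\|V\mathbf 1\|^2+\|V\|^2}4+\frac1{2\pi}\Big((\operatorname{tr}A)^2-\sum_jA_{jj}^2+\sum_{j\ne k}A_{jk}A_{kj}\Big).$$
The last bracket is at least $-\|A\|^2\ge-\|V\|^2$, and $P_{W^*}[V]\le\|V\|^2$. So $\frac14-\frac1{2\pi}\le\lambda\le\frac12$.

For the dense mask, $V=W^*A$ attains the lower value when $A\neq0$ is antisymmetric with zero row sums. For disjoint supports, $A$ is diagonal and $\|V\mathbf 1\|=\|V\|$. Then $H[V]\ge\frac12(\|V\|^2-\sum_jA_{jj}^2)=\frac12P_{W^*}[V]$. ∎

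### C. Proof of Theorem 2

The function $K^{-1}\sum_j\phi(\langle u_j^*,x\rangle)$ is 1-Lipschitz with mean $1/\sqrt{2\pi}>0.398$. By Gaussian concentration, its sample mean is at least $0.39$, with probability $1-e^{-c_0N}$. Since $U^*\in\mathcal E_M$, Jensen's inequality gives
$$\lambda_{\max}(\hat H_M)\ge\hat H[U^*]/K\ge0.15K.$$
Testing on the matrix whose only nonzero column is $u_1^*$ gives $\lambda_{\min}(\hat H_M)\le\mathbb E_N\phi(\langle u_1^*,x\rangle)^2$. By Bernstein's inequality, this is at most $0.6$ with probability $1-e^{-c_0N}$. Thus $\lambda_{\max}\ge(K/4)\lambda_{\min}$.

Assume $\nu<1$. For an eigenvalue $\mu$ of $\hat H_M$, the roots $z_1,z_2$ of $z^2-(1+\beta-\eta\mu)z+\beta$ have modulus at most $\nu$. Evaluating the polynomial at $z=1$,
$$\eta\mu=(1-z_1)(1-z_2)\in[(1-\nu)^2,(1+\nu)^2].$$
Therefore $K/4\le4/(1-\nu)^2$. If $\beta=0$, then $\eta\mu\in[1-\nu,1+\nu]$, which gives $K/4\le2/(1-\nu)$. ∎

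### D. Proof of Theorem 3

We work on the event of Lemma 3, in a small ball $\|\Delta\|\le c$. In terms of $\hat L$, the short steps have sizes $2\pi/K$ and $4/K$, and the long step has size $\gamma$. Put
$$b=\Delta\mathbf 1,\qquad Q=\Big(\frac{m^2}{2\pi}+\frac{\|b\|^2}4\Big)^{1/2}.$$
By (4),
$$\nabla\hat L=\frac m{2\pi}U+\frac14b\mathbf 1^T+E,\qquad\|E\|\le C\|\Delta\|.\tag{7}$$
Also $\|U\|^2=K$, and $\|U\mathbf 1\|\le C\sqrt K$ by (A).

**Step 1: short steps do not increase the error.** Both $m$ and $\langle U,\Delta\rangle$ equal $\langle U^*,\Delta\rangle+O(\|\Delta\|^2)$. Lemma 1 gives $\langle\nabla R,\Delta\rangle=\nabla^2R(W^*)[\Delta]+O(\|\Delta\|^3)$. With (4), (6) and Lemma 2, these yield
$$\langle\nabla\hat L,\Delta\rangle\ge(1-C\|\Delta\|-C\delta_N)H[\Delta]\ge0.9H[\Delta],\tag{8}$$
and $Q\le(1+C\|\Delta\|)\sqrt{H[\Delta]}$.

The first two terms of (7) together have squared norm
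$$\frac{Km^2}{4\pi^2}+\frac{K\|b\|^2}{16}+\frac{m\langle U\mathbf 1,b\rangle}{4\pi}\le\Big(\frac K4+C\sqrt K\Big)Q^2 .$$
Therefore
$$\|\nabla\hat L\|\le(\sqrt K/2+C)Q+C\|\Delta\|.\tag{9}$$
For a small ball and large $K$, this gives $\|\nabla\hat L\|^2\le0.28K\,H[\Delta]$. For $0<\eta\le2\pi/K$,
$$\|\Delta-\eta\nabla\hat L\|^2\le\|\Delta\|^2-\eta(1.8-0.56\pi)H[\Delta]\le\|\Delta\|^2 .$$

**Step 2: short steps cancel the stiff terms.** Let $S=-\eta\nabla\hat L$ be a short step, and put $\zeta=(Q+\|\Delta\|)/\sqrt K$. By (9), $\|S\|\le C\zeta$. By Step 1, $\|S\|\le2\|\Delta\|\le1$. The new values are $b^+=b+S\mathbf 1$ and $m^+=m+\langle U,S\rangle+O(\|S\|^2)$. Substituting (7),
$$m^+=\Big(1-\frac{\eta K}{2\pi}\Big)m+O(\zeta),\qquad b^+=\Big(1-\frac{\eta K}4\Big)b+O(\zeta).$$
The step $2\pi/K$ makes the first factor zero, and the step $4/K$ makes the second factor zero. In each case the other factor has modulus below one. So a pair of short steps gives
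$$Q^{(t+2)}\le C(Q^{(t)}+\|\Delta^{(t)}\|)/\sqrt K .$$
Initially $Q^{(0)}\le\sqrt K\|\Delta^{(0)}\|$. Hence $Q^{(2)}\le C\|\Delta^{(0)}\|$ and $Q^{(4)}\le C\|\Delta^{(0)}\|/\sqrt K$. By (9), $\|\nabla\hat L(W^{(4)})\|\le C\|\Delta^{(0)}\|$.

**Step 3: the long step contracts.** By (8), Lemma 2 and Step 1,
$$\|\Delta^{(5)}\|^2\le(1-c\gamma)\|\Delta^{(4)}\|^2+C\gamma^2\|\Delta^{(0)}\|^2\le(1-c\gamma/2)\|\Delta^{(0)}\|^2$$
for a small $\gamma=\gamma(\kappa)$. The iterate stays in the ball, so the argument repeats. ∎

### E. Proofs of Theorems 4 and 5

Let $p$ be a real polynomial of degree at most $T$, and let $\mu=\max_{[a,b]}|p|$, where $0\le a<b$. Markov's inequality states that $|p'|\le2T^2\mu/(b-a)$ on $[a,b]$. Put $\varrho=(\sqrt b-\sqrt a)/(\sqrt b+\sqrt a)$. Chebyshev's extremal property gives $\mu\ge\varrho^T$ when $p(0)=1$. For $a>0$, the rescaled Chebyshev polynomial has $p(0)=1$ and $\mu\le2\varrho^T$.

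**Lemma 4.** *Suppose every point of $[a,b]$ is within $\delta$ of the spectrum of $\hat H_M$. If $T\ge1$ and $8\delta T^2\le b-a$, then $e_T(M)\ge\varrho^T/2$.*

*Proof.* Every point of $[a,b]$ is within $\delta$ of $[a+\delta,b-\delta]$. It is therefore within $2\delta$ of an eigenvalue lying in $[a,b]$. Apply this to a point where $|p|=\mu$. At the resulting eigenvalue, Markov's inequality gives $|p|\ge\mu-4\delta T^2\mu/(b-a)\ge\mu/2$. ∎

**Proof of Theorem 4.** By (5) and Lemmas 1 and 3,
$$\hat H_MV=\mathcal AV+\frac{\langle U^*,V\rangle}{2\pi}U^*+\mathcal BV,\qquad\mathcal AV=\frac14M\odot(V\mathbf 1\mathbf 1^T),\qquad\|\mathcal B\|_2\le C.$$
The nonzero eigenvalues of $\mathcal A$ are the nonzero numbers $\tau_i/4$. The eigenvector for input $i$ agrees with $M$ in row $i$ and vanishes elsewhere.

(a) The middle term has rank one. By interlacing and Lemmas 2 and 3, all eigenvalues except possibly the largest, $\mu_{\max}$, lie in $[c,\tau/4+C]$. Multiply the Chebyshev polynomial of degree $T-1$ for this interval by $1-z/\mu_{\max}$. The extra factor vanishes at $\mu_{\max}$ and has modulus at most one on the spectrum. This proves (a). The product has real roots, so a sequence of step sizes realizes it.

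(b) Fix $z\in[0,\tau/4]$. Choose two inputs whose nonzero fan-outs are within $D$ of $4z$. The span of their eigenvectors contains a unit $V\perp U^*$, and $\|\hat H_MV-zV\|\le D/4+C\le CD$. Hence $z$ is within $CD$ of the spectrum. Lemma 4 with $a=0$, $b=\tau/4$ and $\delta=CD$ proves (b). ∎

**Proof of Theorem 5.**

*The oracle.* For $1\le j<K$, put $\alpha_j=0.07(2j/K-1)$ and $g_j=\sin(2\pi\alpha_j)$, so that $|g_j|<0.43$. Let $q$ be the power of two in $(K,2K]$, and fix a $q\times q$ Hadamard matrix. There are three kinds of inputs, and all weights not listed are zero.

1. Each interval $J\subset\{1,\dots,K\}$ with $100\le|J|\le K/100$ has its own block of $q$ inputs. On this block, the neurons in $J$ carry distinct Hadamard columns multiplied by $1/(10K\sqrt q)$.
2. For each $j<K$, one input has weight $\sqrt{|g_j|}$ in neuron $j$ and weight $\operatorname{sign}(g_j)\sqrt{|g_j|}$ in neuron $j+1$.
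3. Each neuron has one private input, whose weight brings the norm of the neuron to one.

The third step is possible because the first two contribute at most $0.01+0.86$ to each squared norm. The Gram matrix $W^{*T}W^*$ is tridiagonal, with unit diagonal and off-diagonal entries $g_j$. Its eigenvalues lie in $[0.14,1.86]$, so (A) holds with $\kappa=3$.

There are at most $K^2/100$ blocks, so $d\le K^3$. Every fan-out is at most $K/100$, so at least 99% of the weights are zero. The number of nonzero weights is $\Theta(K^4)$.

*Invariant subspaces.* Fix an interval $J$ of length $\ell$. Since $q>\ell$, an unused Hadamard column gives a unit vector $z$ that is supported on the block of $J$ and orthogonal to every $w_j^*$. The variable $\langle z,x\rangle$ is independent of the activations. Hence $H(za^T)=z(\Gamma a)^T$ for all $a\in\mathbb R^K$, where
$$\Gamma_{jk}=\Pr\big(\langle w_j^*,x\rangle>0,\ \langle w_k^*,x\rangle>0\big)=\frac14+\frac{\arcsin\langle w_j^*,w_k^*\rangle}{2\pi}.$$
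On this block the mask keeps exactly the columns in $J$. So the spectrum of $H_{M^*}$ contains that of the principal submatrix
$$\Gamma_J=\tfrac14\mathbf 1\mathbf 1^T+\tfrac14I+B_J.$$
Here $B_J$ is tridiagonal, with zero diagonal and off-diagonal entries $\alpha_j$. In particular $\|B_J\|_2\le0.14$.

*Filling an interval.* Let $e=\mathbf 1/\sqrt\ell$. Splitting $\Gamma_J$ along $e$ and $e^\perp$ gives
$$0\le\lambda_{\max}(\Gamma_J)-\frac{\ell+1}4-e^TB_Je\le\frac{0.14^2}{\ell/4-0.28}<0.001.$$
For the leftmost interval of length $\ell$,
$$e^TB_Je\le-2\cdot0.99\cdot0.07\cdot0.98<-0.135.$$
For the rightmost interval, $e^TB_Je>0.135$. Shifting $J$ by one position changes $B_J$ by at most $0.28/K$ in operator norm.

As $J$ slides, $\lambda_{\max}(\Gamma_J)$ therefore crosses the whole of $[\frac{\ell+1}4-\frac18,\frac{\ell+1}4+\frac18]$ in increments of at most $0.28/K$. For $100\le\ell\le K/100$, these ranges cover $[26,K/400]$.

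Since $\delta_N\le1/(2K)$, every point of $[26,K/400]$ is within $1/K$ of the spectrum of $\hat H_{M^*}$. For large $K$ and $T\le K/64$, we have $8T^2/K\le K/512\le K/400-26$. Lemma 4 applies, with
$$\varrho\ge1-2\sqrt{26\cdot400/K}\ge1-204/\sqrt K.\qquad∎$$
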